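\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newenvironment{pf}{\noindent{\bf Proof}:\ }{\hfill$\Box$\par\medskip}

\title{Stochastic stability in spatial games can depend on the shape of the lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent {\bf Abstract}: Mi\c{e}kisz found a three-strategy game on a circle in which the
equilibrium selected by the log-linear dynamics changes once as the number of players grows.
We show that on the square lattice such changes need never stop. We construct a coordination
game with three strategies and a parameter $0<\alpha\le 1/2$, played between nearest neighbors
on the $m\times n$ torus, $10\le m\le n$. In the zero-noise limit of the log-linear dynamics,
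everybody plays $A$ if $\alpha(m+n-4)<m+17$, and everybody plays $B$ if $\alpha(m+n-4)>m+17$.
Selection in large populations is therefore governed by the aspect ratio of the torus, and the
critical ratio can be any number greater than one. Dependence on the aspect ratio occurs for a
nonempty open set of payoff matrices. Three is the least number of strategies for which two
homogeneous equilibria can alternate in this way.

\section{Introduction}

Lattice models of social behavior look much like lattice models of matter. Every site carries
a variable, neighbors interact, and a small noise moves the system between locally stable
patterns. For particles on a torus, the competition between two homogeneous patterns at zero
temperature is settled by their energies per site, whatever the size and shape of the torus.
Players respond to their own payoffs and need not share any energy function. We ask how strongly
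their long-run behavior can depend on the size and shape of the population.

We consider coordination games, in which each strategy is the only best response to itself.
Every homogeneous configuration is then an equilibrium, called a convention. To choose among
conventions one lets players make rare mistakes and looks for the {\bf stochastically stable}
configurations, those which keep a positive stationary probability as the noise vanishes
\cite{foya}.

The classical answers involve only the payoff matrix. In potential games the log-linear dynamics
maximizes the potential \cite{blume,young}. With state-independent mistakes, a globally
risk-dominant strategy is selected on circles and on two-dimensional tori \cite{ellis1,ellis2};
see \cite{peski} for more general networks. Lee, Szeidl, and Valentinyi \cite{lsv} showed that
under local interactions the risk-dominant equilibrium is selected also with state-dependent
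mistakes, once the population exceeds a minimum size.

Mi\c{e}kisz \cite{mie} showed that the number of players can matter for the log-linear dynamics.
In his three-strategy game on a circle, one convention is selected below a critical population
size and another one above it. He found a similar threshold in three-player games \cite{mie3}.
These are the results closest to ours. In both, the selection changes once for a given game,
and all sufficiently large populations agree. One could therefore still hope for a criterion,
in terms of payoffs alone, which is valid on all large tori for a typical game with three
strategies.

We show that on the square lattice there is no such criterion. For the game of Section 4, which
has a parameter $0<\alpha\le1/2$, we determine the outcome of the log-linear dynamics on every
$m\times n$ torus with $10\le m\le n$. The convention $A$ is selected if
\[
\alpha(m+n-4)<m+17,
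\]
and the convention $B$ if the inequality is reversed. For $\alpha=1/3$ and any $k\ge28$, the
same $4k^2$ players choose $A$ on the $2k\times2k$ torus and $B$ on the $k\times4k$ torus.
For $\alpha=1/2$, the $m\times(m+37)$ torus selects $A$ and the $m\times(m+39)$ torus selects $B$,
however large $m$ is. We also prove that the dependence on the aspect ratio holds for an open
set of games. We know of no earlier example of this behavior. It needs no more strategies than
the example of \cite{mie}, and it cannot occur with fewer.

In our game a large droplet of either of the two conventions tends to shrink inside the other.
That irreversible dynamics can stabilize two phases in this way is an idea of Toom \cite{toom}
and of Bennett and Grinstein \cite{bg}; see \cite{lake} for recent constructions. Their rules
are prescribed directly and treat different directions differently. Ours has to come from a
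$3\times3$ payoff matrix, and the main task is to find out which phase carries the stationary
distribution. We use virtual energies and communication heights \cite{fw,trouve,catoni,cns},
Ellison's radius and step-by-step evolution \cite{ellis2}, and arguments about rectangles known
from the low-temperature Ising model \cite{ns} and from bootstrap percolation \cite{al}.

Section 2 sets up games on the torus. Section 3 describes the dynamics and the general estimates
which we need. The example is introduced and analyzed in Section 4, and the selection theorems
are proved in Section 5. We close with a discussion in Section 6.

\section{Nash configurations}

Players occupy the sites of the torus $\Lambda={\bf Z}_m\times{\bf Z}_n$. Throughout the paper
$10\le m\le n$. Each player uses one of the strategies $A,B,C$, and
$\Omega=\{A,B,C\}^{\Lambda}$ is the set of configurations. We say that a player {\bf sees}
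$(a,b,c)$ if $a$ of his four nearest neighbors use $A$, $b$ use $B$, and $c$ use $C$. Given a
payoff matrix $U$, a strategy $S$ then brings him
\[
\pi_S(a,b,c)=a\,U(S,A)+b\,U(S,B)+c\,U(S,C).
\]
Strategies which maximize $\pi_S$ are his best responses.

\begin{defi}
A {\bf Nash configuration} is one in which every player uses a best response. The game is a
{\bf coordination game} if $U(S,S)>U(S',S)$ whenever $S'\neq S$.
\end{defi}

In a coordination game the three homogeneous configurations $X^A,X^B,X^C$ are Nash
configurations. There are usually many others, and the following notion helps to describe them.
A set $W\subset\Lambda$ is {\bf closed} if every site outside $W$ has at most one neighbor in $W$.
Consider products $I\times J$ of arcs, where each arc either is the whole circle or omits at
least two points. Such a product is a {\bf rectangle} if neither arc is the whole circle, and a
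{\bf band} if exactly one is.

\begin{lem}\label{closed}
Every connected component of a closed set is a rectangle, a band, or $\Lambda$. If all components
are rectangles, then the complement of the set is connected.
\end{lem}

\begin{pf}
A closed set which contains three sites of a unit square contains the fourth. Hence its maximal
vertical segments through two horizontally adjacent sites occupy the same rows, and the same is
true with the directions exchanged. So every component is a product of arcs. An arc cannot omit
exactly one point, since the set is closed. The sites which touch a rectangular component along
an edge or diagonally form a connected ring outside the set. Any path can be led around the
rectangles along these rings.
\end{pf}

A configuration is {\bf striped} if it consists of alternating parallel bands of $A$-players and
$B$-players, all of width at least two.

\section{Stochastic stability}

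At each step one player, drawn uniformly, revises his strategy. Under the {\bf log-linear rule}
he picks $S$ with probability proportional to $e^{\pi_S/\epsilon}$. Under the {\bf perturbed
best-response rule} he picks a random best response with probability $1-\epsilon$, and otherwise
a random one among the other strategies. Let $\mu^\epsilon$ be the stationary distribution.

\begin{defi}
A configuration $X$ is {\bf stochastically stable} if $\mu^\epsilon(X)$ has a positive limit as
$\epsilon\to0$.
\end{defi}

Suppose that the game has a potential, that is, a symmetric matrix $V$ obtained from $U$ by adding
constants to its columns. Then the log-linear dynamics has a Gibbs stationary distribution
\cite{blume,young}, and
\begin{equation}\label{gibbs}
\mu^\epsilon(X^A)/\mu^\epsilon(X^B)=e^{2mn(V(A,A)-V(B,B))/\epsilon}.
\end{equation}
If $X^A$ is stochastically stable on some torus and $X^B$ is not, then $X^B$ is stochastically
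stable on no torus. All symmetric games with two strategies have potentials, so conventions
cannot alternate in such games.

We now describe what replaces the potential in general. A {\bf move} $X\to Y$ changes the
strategy of one player. It is {\bf free} if the new strategy is a best response, and it is a
{\bf mistake} otherwise. For the log-linear rule we put $\eta=e^{-1/\epsilon}$, and the
{\bf cost} $\Delta(X,Y)$ of the move is the best-response payoff minus the payoff of the new
strategy. For the perturbed best-response rule we put $\eta=\epsilon$; free moves cost $0$ and
mistakes cost $1$. The cost of a path is the sum of the costs of its moves.

The probability of a move is asymptotic to a positive constant times $\eta^{\Delta}$. By the
tree formula \cite{fw}, $\mu^\epsilon(X)$ is proportional to the sum, over spanning trees of
$\Omega$ directed towards $X$, of the products of transition probabilities along the edges.
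Therefore $\mu^\epsilon(X)$ is asymptotic to a positive constant times $\eta^{H(X)}$ for some
$H(X)\ge0$, called the {\bf virtual energy}. Stochastically stable configurations are exactly
the zeros of $H$.

The {\bf height} of a move $X\to Y$ is $H(X)+\Delta(X,Y)$. It is the exponent of the stationary
flow through this move. Stationarity gives two facts.

\begin{itemize}
\item[(H1)] $H(Y)\le H(X)+\Delta(X,Y)$ for every move $X\to Y$.
\item[(H2)] For every nonempty proper subset $D$ of $\Omega$, the least height of a move leaving
$D$ equals the least height of a move entering $D$.
\end{itemize}

The height of a path is the greatest height of its moves. Let $\Phi(X,Y)$ be the least height of
a path from $X$ to $Y$, with $\Phi(X,X)=H(X)$. Clearly $\Phi(X,Y)\ge H(X)$ and
$\Phi(X,Z)\le\max\{\Phi(X,Y),\Phi(Y,Z)\}$. By (H1), a path of cost $r$ starting at $X$ has height
at most $H(X)+r$. The function $\Phi$ is symmetric \cite{trouve}. Indeed, if
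$\Phi(Y,X)>\Phi(X,Y)=\ell$, then the set $\{Z:\Phi(Y,Z)\le\ell\}$ can be entered but not left at
height at most $\ell$, contrary to (H2).

We say that $Z$ has {\bf radius at least} $r$ if every configuration reachable from $Z$ at a cost
less than $r$ has a free path back to $Z$. This holds, for instance, if every move out of $Z$
costs at least $r$.

\begin{lem}\label{gen}
(a) Let $Y$ minimize $H$ on $D=\{Z:\Phi(X,Z)\le\ell\}$, and let $0\le r\le\ell-H(Y)$. If $Z$ is
reachable from $Y$ at a cost at most $r$, then there is a path from $Z$ to $Y$ in which each move
costs at most $r$.

(b) Let $Z$ have radius at least $r>0$, and let $X$ have no free path to $Z$. Then
$\Phi(X,Z)\ge H(Z)+r$. If moreover $Z'$ is reachable from $Z$ at a cost at most $r'$, where
$r'\ge r$, then
\begin{equation}\label{step}
\Phi(X,Z')\le\Phi(X,Z)+r'-r.
\end{equation}
\end{lem}

\begin{pf}
(a) By symmetry there is a path from $Z$ to $Y$ of height at most $H(Y)+r$. It stays in $D$,
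where $H\ge H(Y)$.

(b) Let $t(Y)$ be the least cost of a path from $Z$ to $Y$, and let $D_t=\{Y:t(Y)<t\}$. We show by
induction on $t(Y)$ that $H(Y)\ge H(Z)+t(Y)$ on $D_r$. For $t(Y)=0$ this follows from (H1), applied
to the free path from $Y$ to $Z$. Let $t(Y)=t>0$. By the inductive hypothesis, all moves leaving
$D_t$ have height at least $H(Z)+t$. The free path from $Y$ to $Z$ enters $D_t$ at height at most
$H(Y)$, so (H2) completes the induction. It follows that all moves leaving $D_r$ have height at
least $H(Z)+r$. Since $X\notin D_r$, we get the first assertion. The second follows from
$\Phi(X,Z')\le\max\{\Phi(X,Z),H(Z)+r'\}$.
\end{pf}

We define the {\bf barriers} of $X^A$ and $X^B$ by
\[
\Gamma_A=\Phi(X^A,X^B)-H(X^A),\qquad \Gamma_B=\Phi(X^A,X^B)-H(X^B),
\]
so that
\begin{equation}\label{diff}
H(X^B)-H(X^A)=\Gamma_A-\Gamma_B.
\end{equation}
Upper bounds on the barriers will come from (\ref{step}). Lower bounds have to take all paths
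into account, and for them we use the {\bf depth}
\[
d(X)=\min\{\Phi(X,X^A),\Phi(X,X^B)\}-H(X).
\]
By (H1), if there is a free path from $X$ to $X'$, then $d(X)\le d(X')$.

\begin{lem}\label{cut}
Let $\psi\ge0$ be a function on $\Omega$ with $\psi(X^A)=0$. Assume that every move $X\to Y$ which
increases $\psi$ satisfies
\begin{equation}\label{slack}
\psi(Y)-\psi(X)\le\Delta(X,Y)-d(X).
\end{equation}
Then $\Gamma_A\ge\psi(X^B)$. The same holds with $A$ and $B$ exchanged.
\end{lem}

\begin{pf}
For a value $t$ of $\psi$ with $0<t\le\psi(X^B)$, let $f(t)$ be the least height of a move leaving
$\{\psi<t\}$. Then $f(t)\le\Phi(X^A,X^B)$, so it is enough to prove $f(t)\ge H(X^A)+t$. We use
induction on $t$. Let $X\to Y$ attain $f(t)$, and put $t'=\psi(X)<t$. By (\ref{slack}),
\[
H(X)+d(X)\le f(t)-(t-t')<f(t).
\]
Since $\Phi(X,X^B)\ge f(t)$, the left-hand side equals $\Phi(X^A,X)$. This is at least $H(X^A)$ if
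$t'=0$, and at least $f(t')\ge H(X^A)+t'$ if $t'>0$.
\end{pf}

\section{Example}

Let $0<\alpha\le1/2$ and consider the coordination game
\[
U_\alpha=\quad
\begin{array}{c|ccc}
 & A & B & C\\ \hline
A & 4 & 0 & 7\\
B & 0 & 5 & \alpha\\
C & 1 & 1 & 8
\end{array}
\]
Pairwise risk dominance is cyclic here: $B$ dominates $A$, $C$ dominates $B$, and $A$ dominates
$C$. Until Theorem \ref{pbr} we use the log-linear rule. The costs of switching to $A$, $B$,
and $C$ are as follows.
\[
\begin{array}{c|ccc}
(a,b,c) & A & B & C\\ \hline
(4,0,0) & 0 & 16 & 12\\
(3,0,1) & 0 & 19-\alpha & 8\\
(2,0,2) & 0 & 22-2\alpha & 4\\
(1,0,3) & 0 & 25-3\alpha & 0\\
(0,0,4) & 4 & 32-4\alpha & 0\\
(3,1,0) & 0 & 7 & 8\\
(2,1,1) & 0 & 10-\alpha & 4\\
(1,1,2) & 0 & 13-2\alpha & 0\\
(0,1,3) & 4 & 20-3\alpha & 0
\end{array}
\qquad\qquad
\begin{array}{c|ccc}
(a,b,c) & A & B & C\\ \hline
(2,2,0) & 2 & 0 & 6\\
(1,2,1) & 0 & 1-\alpha & 0\\
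(0,2,2) & 4 & 8-2\alpha & 0\\
(1,3,0) & 11 & 0 & 11\\
(0,3,1) & 8+\alpha & 0 & 4+\alpha\\
(0,4,0) & 20 & 0 & 16
\end{array}
\]

Let us first describe the mechanism informally. A large rectangle of $B$ surrounded by $A$ gains
a line at the cost $7$. It loses a line at the cost $6$: the strategy $C$ appears at a corner, runs
along a side, and is then replaced by $A$. Each new line thus adds $1$ to the barrier. This ends
when the rectangle winds around the torus, because a band has no corners. So $\Gamma_A$ should be
about $m$. A region of $C$ surrounded by $B$ gains a line at the cost $4+\alpha$. At the cost $4$
it is taken over by $A$, after which $B$ wins it back. This happens to bands as well as to
rectangles, so the region has to be pushed in both directions, and $\Gamma_B$ should be about
$\alpha(m+n)$.

We treat nearby games at the same time. For $0\le\theta<1$, let ${\cal U}(\alpha,\theta)$ be the set
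of matrices whose entries differ from those of $U_\alpha$ by at most $\theta\alpha/48$ and which
satisfy
\begin{equation}\label{wedge}
\pi_A(1,1,2)\ge\pi_C(1,1,2),\qquad \pi_C(1,2,1)\ge\pi_A(1,2,1).
\end{equation}
All of them are coordination games, and ${\cal U}(\alpha,0)=\{U_\alpha\}$. For $\theta>0$ the set has
a nonempty interior. Indeed, if we lower $U_\alpha(A,B)$ and raise $U_\alpha(A,C)$ by the same
small amount, both inequalities become strict.

Fix $U\in{\cal U}(\alpha,\theta)$ and put $\delta=\theta\alpha/6<1/12$. Every cost differs from the
one in the table by at most $\delta$. Since $(1,0,3)=2(1,1,2)-(1,2,1)$, the inequalities
(\ref{wedge}) imply $\pi_A(1,0,3)\ge\pi_C(1,0,3)$. Hence the following moves are free:
\begin{itemize}
\item a switch to $A$, if $b\le1$ and $a\ge1$;
\item a switch to $B$, if $b\ge3$ or $(a,b,c)=(2,2,0)$;
\item a switch to $C$, if $b=2$ and $c\ge1$, or if $b\le1$ and $a=0$.
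\end{itemize}
A switch to $A$ at $(1,2,1)$ costs at most $\delta$. We denote by $s$ the cost of $C$ at $(2,2,0)$
and by $g$ the cost of $B$ at $(3,1,0)$. Thus $|s-6|\le\delta$ and $|g-7|\le\delta$.

Let $L(X)$ be the number of pairs of neighbors in which exactly one player uses $B$. The
{\bf core} of $X$ is the largest set of $A$-players in which everyone has at least three neighbors
in the set. The table shows that cheap moves cannot undo three kinds of progress.
\begin{itemize}
\item[(M1)] A move which increases $L$ costs at least $4+\alpha-\delta>4+5\delta$.
\item[(M2)] A move which removes a site from the core costs at least $7-\delta>s$.
\item[(M3)] A move which creates a $C$-player in a configuration without $C$ costs at least $s$.
\end{itemize}
Indeed, a move in (M1) is a switch to $B$ with $b\le1$ or from $B$ with $b\ge3$. A move in (M2) is
a switch from $A$ with $a\ge3$, and a move in (M3) is a switch to $C$ with $c=0$.

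\begin{lem}\label{withC}
From every configuration containing $C$ there is a path of cost at most $4+5\delta$ which
decreases $L$, or enlarges the core, or removes all $C$-players. For $\theta=0$ it contains at most
one mistake.
\end{lem}

\begin{pf}
By (M1) and (M2), along such paths $L$ never increases and the core never shrinks. We may assume
that no free path decreases $L$. Then in every configuration reachable by free moves, $B$-players
have $b\ge2$ and all other players have $b\le2$. Among these configurations choose one with the
fewest $B$-players and, subject to this, the fewest $C$-players. By the list of free moves it has
two properties.
\begin{itemize}
\item[(i)] A $B$-player adjacent to a $C$-player has $b=3$.
\item[(ii)] A $C$-player adjacent to an $A$-player has $b=2$.
\end{itemize}

Suppose first that a $C$-player $u$ sees $(1,2,1)$, and let $w$ be his $C$-neighbor. We claim that
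$w$ has $b=2$. If the two $B$-neighbors of $u$ are opposite, then by (i) all four sites diagonal to
$u$ use $B$, and the claim follows. Otherwise choose coordinates so that $u=(0,0)$, $w=(-1,0)$, and
the $A$-neighbor of $u$ is $(0,-1)$. By (i), applied to $(0,1)$, the site $(-1,1)$ uses $B$. If $w$
had $b=1$, then by (ii) both $(-1,-1)$ and $(-2,0)$ would use $C$. By (ii), applied to $(-1,-1)$,
the site $(-2,-1)$ would use $B$. It would have two $C$-neighbors, contrary to (i). This proves the
claim. Now switch $u$ to $B$, at a cost at most $1-\alpha+\delta$. Then $w$ has $b=3$, and his free
switch to $B$ decreases $L$.

We are left with the case in which every $C$-player adjacent to an $A$-player sees $(2,2,0)$. If all
$C$-players are of this kind, no two of them are adjacent, and all can switch to $B$ for free.
Otherwise the set of $C$-players has a component $Q$ with no $A$-neighbors. By (i), $Q$ is closed,
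so Lemma \ref{closed} applies.

If $Q$ has width one, it is a band, because its players have $b\le2$. Switch one of them to $A$, at
a cost at most $4+\delta$, and then his two neighbors in $Q$, at a cost at most $\delta$ each. The
middle one of the three can now switch to $B$ for free. The other two can follow, which
decreases $L$.

Let both sides of $Q$ be at least two. Switch one player of $Q$ to $A$, at a cost at most
$4+\delta$, choosing one with $b\le1$ unless $Q$ is a $2\times2$ square. The players of $Q$ with
$b\le1$ form a connected set, so all of them can follow for free. If $Q$ is a band or $\Lambda$,
then all of $Q$ has joined the core. If $Q$ is a rectangle, only corners still use $C$. We treat
them one at a time, going around the square in the $2\times2$ case. Each sees $(1,2,1)$ or
$(2,2,0)$ when its turn comes. In the first case it switches to $A$ at a cost at most $\delta$, and
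in the second case to $B$ for free. Now $Q$ contains no $C$ and is surrounded by $B$. Its
$A$-players, taken in lexicographic order, have $b\ge2$ and $c=0$, so they switch to $B$ for free.
This erases $Q$ and decreases $L$.
\end{pf}

\begin{lem}\label{noC}
Let $Y\neq X^A,X^B$ be a configuration without $C$ whose set of $B$-players is closed.

(a) If $Y$ is not striped, then a path of cost at most $s$, with at most one mistake, leads to a
configuration without $C$ and with a larger core.

(b) If $Y$ is striped, then every move out of $Y$ costs at least $g$. A path of cost $g$, with one
mistake, leads to $X^B$ or to a striped configuration with more $B$-players. Moreover,
$\Phi(Y,X^B)\le H(Y)+g$.
\end{lem}

\begin{pf}
(a) By Lemma \ref{closed}, some component of the set of $B$-players is a rectangle or a band of
width one. A rectangle of width one can be turned into $A$ for free, starting from an end. The same
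can be done with a band of width one after one switch of cost at most $2+\delta$. In a rectangle
with both sides at least two, switch a corner to $C$ at the cost $s$, and go along one side. Each
following player except the last sees $(1,2,1)$ and switches to $C$ for free. The last one sees
$(2,1,1)$ and switches to $A$ for free. Now all the $C$-players have $b=1$ and $a\ge1$, and they
switch to $A$ for free. In each case the set of $B$-players has become smaller and is still closed.
The core is its complement, so it has grown.

(b) The $A$-players see $(4,0,0)$ or $(3,1,0)$, and the $B$-players see $(1,3,0)$ or $(0,4,0)$. The
cheapest move is therefore a switch to $B$ at $(3,1,0)$. After it, the rest of the line can turn to
$B$ for free. If this leaves an $A$-band of width one, that band can turn to $B$ for free as well.
We arrive at $X^B$ or at a striped configuration $Y'$. In the latter case
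$H(Y')+g\le\Phi(Y',Y)\le H(Y)+g$. So $H(Y')\le H(Y)$, and we may repeat the step.
\end{pf}

These two lemmas bound the depth of every configuration.

\begin{lem}\label{depth}
We have $d(X)\le7+\delta$ for every $X$, $d(X)\le6+\delta$ if $X$ is not striped, and
$d(X)\le4+5\delta$ if $X$ contains $C$.
\end{lem}

\begin{pf}
Let $r$ be the bound in question, $\ell=H(X)+r$, and $D=\{Z:\Phi(X,Z)\le\ell\}$. Suppose that $D$
contains neither $X^A$ nor $X^B$, and let $Y$ minimize $H$ on $D$.

We have $\ell-H(Y)\ge r\ge4+5\delta$. If $Y$ contained $C$, then by Lemma \ref{gen}(a) the progress
made in Lemma \ref{withC} could be undone by moves of cost at most $4+5\delta$. This contradicts
(M1)--(M3), so $Y$ contains no $C$. Free moves do not leave $D$ and do not increase $H$. After free
switches to $B$ we may thus assume that the set of $B$-players of $Y$ is closed.

Next, $\ell-H(Y)\ge s$. For the first two bounds this is clear. For the third, take a path of
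height at most $\ell$ from $Y$ to $X$. It stays in $D$, and by (M3) one of its moves costs at
least $s$, which gives the inequality. Now Lemma \ref{gen}(a), Lemma \ref{noC}(a), and (M2) show
that $Y$ is striped.

Finally, $\ell\ge H(Y)+g$. If $X\neq Y$, this holds because a path from $Y$ to $X$ starts with a
move of cost at least $g$. If $X=Y$, then $X$ is striped and $r=7+\delta$. By Lemma \ref{noC}(b) we
get $X^B\in D$, a contradiction.
\end{pf}

To find $\Gamma_A$ exactly we need a better bound for thin droplets.

\begin{lem}\label{thin}
Let $k\in\{1,2,3\}$. Let $W$ be a closed set whose components are rectangles, each with a side of
length at most $k$. If all players outside $W$ use $A$ in $X$, then
$\Phi(X,X^A)\le H(X)+(k-1)(2+\delta)$.
\end{lem}

\begin{pf}
Put $r=(k-1)(2+\delta)$. We use induction on $|W|$; for empty $W$ there is nothing to prove. Remove
from one component a side with at most $k$ sites. The remaining set $W'$ satisfies the same
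assumptions as $W$. Let $E$ be the set of configurations equal to $A$ outside $W'$. We may assume
that $X\notin E$.

Switch the players of the removed side to $A$, from one end to the other. Each has $a\ge2$ when his
turn comes, and the last has $a\ge3$. So we reach $E$ at a cost at most $r$. By symmetry there is a
path back to $X$ of height at most $H(X)+r$. It leaves $E$ from some $Z\in E$, by a switch from $A$
with $a\ge3$. This costs at least $7-\delta>r$. Hence $H(Z)\le H(X)$ and $\Phi(X,Z)\le H(X)+r$, and
it remains to apply the inductive hypothesis to $Z$.
\end{pf}

\section{Equilibrium selection}

Put
\[
G_A=m+41,\qquad G_B=\alpha(m+n-4)+24.
\]

\begin{prop}\label{barriers}
Let $U\in{\cal U}(\alpha,\theta)$ and $10\le m\le n$. In the log-linear dynamics,
\[
|\Gamma_A-G_A|\le\theta G_A,\qquad |\Gamma_B-G_B|\le\theta G_B,
\]
and no configuration other than $X^A$ and $X^B$ is stochastically stable.
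\end{prop}

\begin{pf}
If $H(X)=0$, then by Lemma \ref{depth} one of $\Phi(X^A,X)$, $\Phi(X^B,X)$ is at most $7+\delta$.
Every move out of $X^A$ or $X^B$ costs at least $12-\delta$, so $X$ is one of these two
configurations. It remains to prove four bounds.

\medskip\noindent{\em Upper bound on $\Gamma_B$.}
Let $Y_0$ be a $2\times2$ square of $C$ surrounded by $B$. It is reached from $X^B$ at a cost at
most $16+2(4+\alpha)+3\delta$. We enlarge the first side through the lengths $2,3,\dots,m-2,m$, and
then the second side through $2,3,\dots,n-2,n$. This gives configurations
$Y_0,Y_1,\dots,Y_{m+n-6}=X^C$. Each step needs one switch to $C$ at $(0,3,1)$, of cost at most
$4+\alpha+\delta$. The rest of the new line fills up for free, and so does a remaining gap of width
one. From $X^C$, one switch to $A$, of cost at most $4+\delta$, and free moves lead to $X^A$.

Every move out of $Y_j$ costs at least $4-\delta$. Repeated use of (\ref{step}) with $X=X^B$ gives
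\[
\Gamma_B\le24+2\alpha+3\delta+(m+n-6)(\alpha+2\delta)+2\delta\le(1+\theta)G_B.
\]

\medskip\noindent{\em Upper bound on $\Gamma_A$.}
Consider a rectangle of $B$ surrounded by $A$, with the shorter side $k\ge2$, and put
$j=\min\{k,4\}-1$. This configuration has radius at least $j(2-\delta)$. Indeed, in the absence of
$C$ every mistake costs at least $6-\delta$, except for a switch to $A$ at $(2,2,0)$, which costs
at least $2-\delta$. A path of cost less than $j(2-\delta)$ contains at most $j-1$ such switches and
no other mistakes. For $k=2$ it therefore removes nothing, and for $k=3$ at most a corner. For
$k\ge4$ it removes at most two corners, or a corner and one of its neighbors. In all these
configurations every $B$-player still has $b\ge2$. The only free moves restore the removed sites,
and all of these can be restored.

A $2\times2$ square of $B$ is reached from $X^A$ at a cost at most $16+7+7+3\delta$. We continue
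through the rectangles
\[
3\times2,\quad 3\times3,\quad 4\times3,\quad 4\times4,\quad 5\times4,\quad\dots,\quad(m-2)\times4
\]
to the $m\times4$ band, which we call $Z$. Each step needs one mistake of cost $g$ and free moves.
By (\ref{step}),
\[
\Phi(X^A,Z)-H(X^A)\le30+5+5+3+3+(m-5)+4m\delta\le(1+\theta)G_A.
\]
The configuration $Z$ is striped, so Lemma \ref{noC}(b) gives
$\Phi(Z,X^B)\le H(Z)+g\le\Phi(Z,X^A)$. Hence $\Gamma_A\le(1+\theta)G_A$.

\medskip\noindent{\em Preparation for the lower bounds.}
We use Lemma \ref{cut}. We will check (\ref{slack}) with $\delta$ replaced by $0$ in all estimates
of costs and depths. Restoring $\delta$ lowers each estimate of $\Delta-d$ by at most
$6\delta=\theta\alpha$. Every positive increment of our functions $\psi$ is at least $\alpha$.
Therefore $(1-\theta)\psi$ satisfies (\ref{slack}) for the game $U$.

For $W\subset\Lambda$, let $p_1(W)$ be the number of $i\in{\bf Z}_m$ such that $W$ meets
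$\{i,i+1\}\times{\bf Z}_n$. Define $p_2(W)$ in the same way for the second coordinate. Both numbers
are nondecreasing in $W$. Suppose that we add a site to $W$. If it has at least two neighbors in
$W$, neither number changes. If it has one neighbor in $W$, one number is unchanged and the other
grows by at most $1$. If it has none, each grows by at most $2$.

\medskip\noindent{\em Lower bound on $\Gamma_B$.}
Let $W$ be the set of players who do not use $B$, and let $N=p_1(W)+p_2(W)$. We have $N=0$ for the
empty set, $N=4$ for one site, $N=5$ for two adjacent sites, and $N\ge6$ otherwise. In these four
cases put, respectively,
\[
\psi=0,\qquad\psi=16,\qquad\psi=20+\alpha,\qquad\psi=24+\alpha(N-4).
\]
Then $\psi(X^B)=0$ and $\psi(X^A)=G_B$. Only a switch from $B$ with $b\ge3$ can increase $\psi$.

If $N\le5$ before the move, there is a free path to $X^B$, so $d=0$. For $b=3$ the increment is at
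most $4+\alpha$, and for $b=4$ it is at most $16$. In both cases it does not exceed the cost.

Let $N\ge6$. We apply Lemma \ref{depth}. If the player sees $(0,3,1)$, the increment is at most
$\alpha$. The configuration contains $C$, so $\Delta-d\ge(4+\alpha)-4$. If he sees $(1,3,0)$, the
increment is at most $\alpha$ and $\Delta-d\ge11-7$. If he sees $(0,4,0)$, the increment is at most
$4\alpha$ and $\Delta-d\ge16-7$. This proves (\ref{slack}), and so $\Gamma_B\ge(1-\theta)G_B$.

\medskip\noindent{\em Lower bound on $\Gamma_A$.}
Now let $W$ be the set of $B$-players, and put
\[
M=\min\{m,\max\{p_1(W),p_2(W)\}\}.
\]
We need one more measure of $W$. In a sequence of distinct sites, give a site the weight $2$, $1$,
or $0$ if it has no, one, or at least two neighbors earlier in the sequence. Let $q$ be the least
total weight of a sequence which contains all sites of $W$. Then $q$ is nondecreasing in $W$. A
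switch to $B$ increases each of $q$ and $M$ by at most $w=\max\{2-b,0\}$.

By appending sites of weight zero to an optimal sequence we obtain a closed set $W^*\supset W$.
A site in the sequence increases $p_1$, $p_2$, and half of the perimeter by at most its weight.
Hence all three quantities are at most $q$ for $W^*$. If $q<m$, it follows from Lemma \ref{closed}
that the components of $W^*$ are rectangles $k_j\times l_j$ with
\begin{equation}\label{semi}
\sum_j(k_j+l_j)\le q.
\end{equation}

Put $\psi=0$ if $W$ is empty, and otherwise
\[
\psi=\min\{\varphi(q),\,M+41\},\qquad\varphi(q)=\min\{7q+2,\,5q+10,\,3q+22\}.
\]
If $q\ge m$, then $\varphi(q)\ge3m+22\ge m+41$, because $m\ge10$, and so $\psi=M+41$. In particular,
$\psi$ takes its greatest value $G_A$ at $X^B$ and at all striped configurations.

Consider a move $X\to Y$ which increases $\psi$. It is a switch to $B$ of a player $v$ with
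$b\le1$, and $X$ is not striped. The cost is at least $7$ if $w=1$ and at least $16$ if $w=2$. By
Lemma \ref{depth}, $\Delta-d\ge w$. This proves (\ref{slack}) whenever the increment is at most $w$.
That is so if $\psi(X)=M+41$, and also if the move does not change $q$. We may therefore assume
that for $X$ we have $\psi<M+41$, $q<m$, and $v\notin W^*$.

Let $k$ be the greatest of the numbers $\min\{k_j,l_j\}$, with $k=1$ if $W$ is empty. If $k\ge4$,
then (\ref{semi}) gives $q\ge8$ and $p_1(W)\le\sum_j(k_j+1)\le q-3$, and likewise for $p_2$. Then
$M+41\le q+38\le\varphi(q)$, which we have excluded. So $k\le3$. If $W$ is empty, the increment is
$16$. Otherwise $q\ge2k$, and in this range the slope of $\varphi$ is at most $9-2k$. The increment
is then at most $(9-2k)w$.

Suppose that $v$ has no $A$-neighbor. Then he sees $(0,1,3)$ or $(0,0,4)$, and $X$ contains $C$. By
Lemma \ref{depth}, $\Delta-d\ge16-3\alpha$ if $w=1$, and $\Delta-d\ge28-4\alpha$ if $w=2$. This
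exceeds the increment.

Suppose that $v$ has an $A$-neighbor. All players outside $W^*$ have $b\le1$, and by Lemma
\ref{closed} they form a connected set. Starting from $v$, all of them can be switched to $A$ for
free. Lemma \ref{thin} now gives $d(X)\le2(k-1)$. Hence $\Delta-d\ge9-2k$ if $w=1$, and
$\Delta-d\ge18-2k$ if $w=2$. This is again at least the increment. We have proved (\ref{slack}), and
so $\Gamma_A\ge(1-\theta)G_A$.
\end{pf}

We can now determine the selected convention.

\begin{theo}\label{main}
Consider the game $U_\alpha$, $0<\alpha\le1/2$, with the log-linear dynamics on the $m\times n$
torus, $10\le m\le n$. If $\alpha(m+n-4)<m+17$, then $X^A$ is the only stochastically stable
configuration. If $\alpha(m+n-4)>m+17$, then $X^B$ is the only one. In the case of equality,
exactly these two configurations are stochastically stable.
\end{theo}

\begin{pf}
By (\ref{diff}) and Proposition \ref{barriers} with $\theta=0$,
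\[
H(X^B)-H(X^A)=m+17-\alpha(m+n-4).
\]
The minimum of $H$ is zero, and it can be attained only at $X^A$ and $X^B$.
\end{pf}

For large $m$ the critical value of $n/m$ tends to $1/\alpha-1$, which can be any number not less
than one. Along an increasing sequence of tori the selection can change infinitely often. For
$\alpha=1/2$ it changes at every step of the sequence
\[
10\times47,\quad10\times49,\quad12\times49,\quad12\times51,\quad14\times51,\quad\dots,
\]
although the aspect ratio tends to one.

The game $U_\alpha$ has some ties between $A$ and $C$. The next theorem shows that the dependence
on the shape does not rely on them, or on any other equality between payoffs.

\begin{theo}\label{open}
Let $1<\rho_1<\rho_2$. There are a nonempty open set of $3\times3$ coordination games and a number
$m_0$ with the following property. For every game in the set and all $n\ge m\ge m_0$, the only
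stochastically stable configuration of the log-linear dynamics on the $m\times n$ torus is $X^A$ if
$n\le\rho_1m$, and is $X^B$ if $n\ge\rho_2m$.
\end{theo}

\begin{pf}
Take $\rho_1<\rho<\rho_2$ and $\alpha=1/(1+\rho)$. Choose $\theta>0$ so small that
\[
(1+\theta)\alpha(1+\rho_1)<1-\theta,\qquad(1-\theta)\alpha(1+\rho_2)>1+\theta.
\]
Consider the interior of ${\cal U}(\alpha,\theta)$. By Proposition \ref{barriers}, for large $m$ we
have $\Gamma_A>\Gamma_B$ if $n\le\rho_1m$, and $\Gamma_A<\Gamma_B$ if $n\ge\rho_2m$, uniformly over
this set. We conclude as in Theorem \ref{main}.
\end{pf}

The kind of noise matters here, as it does in \cite{mie}.

\begin{theo}\label{pbr}
In the game $U_\alpha$, $0<\alpha\le1/2$, with the perturbed best-response dynamics, both $X^A$ and
$X^B$ are stochastically stable on every $m\times n$ torus with $10\le m\le n$.
\end{theo}

\begin{pf}
The free moves are the same as before, and every mistake now costs $1$. After a single mistake at
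$X^A$ or $X^B$, the only free move corrects it. By Lemma \ref{gen}(b), both barriers are at
least $2$. Two mistakes at diagonally adjacent sites and two free moves create a $2\times2$ square
of $B$ in $X^A$, or of $C$ in $X^B$. From there we follow the sequences used for the upper bounds
in Proposition \ref{barriers}, including the striped configurations of Lemma \ref{noC}(b). No
configuration in these sequences has a free move, and each step needs one mistake. By (\ref{step}),
$\Gamma_A=\Gamma_B=2$. Hence $H(X^A)=H(X^B)$.

It remains to show that this value is zero. Let $H(Y)=0$, and let $Z$ be reachable from $Y$ with at
most one mistake. Let $D$ be the set of configurations reachable from $Z$ by free moves. Either $D$
contains $Y$, or it is entered at height at most $1$. Every move leaving $D$ costs $1$. In both
cases $D$ contains a zero of $H$, in the second case by (H2).

Free moves do not increase $L$, do not shrink the core, and do not create the first $C$-player.
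Starting from any zero of $H$ and using Lemma \ref{withC} repeatedly, we thus find a zero without
$C$. Repeated use of free switches to $B$ and of Lemma \ref{noC}(a) then gives a zero which is
$X^A$, $X^B$, or striped. In the last case the paths of Lemma \ref{noC}(b) give $H(X^B)=0$.
\end{pf}

\section{Discussion}

In the example of \cite{mie}, the number of players matters only up to a critical size. With the
same number of strategies and the same log-linear rule, but in two dimensions, there need be no
such size. For an open set of games, the zero-noise stationary distribution has no limit as both
sides of the torus tend to infinity. By (\ref{gibbs}), conventions cannot alternate in this way in
potential games, which are the counterparts of systems of particles.

Our barriers also bound waiting times. Start the log-linear dynamics at $X^A$. The probability of
being at $Z$ at any given time is at most $\mu^\epsilon(Z)/\mu^\epsilon(X^A)$, and every path to
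$X^B$ contains a move of height at least $\Phi(X^A,X^B)$. On a fixed torus, the probability of
reaching $X^B$ within $t$ steps is therefore $O(te^{-\Gamma_A/\epsilon})$. The same holds with $A$
and $B$ exchanged. Both exponents grow at least linearly with $m$, in contrast with the bounded
exponents found for risk-dominant conventions in \cite{ellis1,ellis2}.

All our results concern periodic boundary conditions, and the noise tends to zero before the torus
grows. The threshold is exact for $U_\alpha$, while for the nearby games we have only enclosed it in
an arbitrarily narrow range of aspect ratios. We do not know whether the aspect ratio still decides
the outcome in our example when the noise is small but fixed and the torus grows.

\begin{thebibliography}{99}

\bibitem{foya} D. Foster and H. P. Young, Stochastic evolutionary game dynamics,
{\em Theor. Popul. Biol.} {\bf 38} (1990) 219--232.

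\bibitem{blume} L. E. Blume, The statistical mechanics of strategic interaction,
{\em Games Econ. Behav.} {\bf 5} (1993) 387--424.

\bibitem{young} H. P. Young, {\em Individual Strategy and Social Structure},
Princeton University Press, 1998.

\bibitem{ellis1} G. Ellison, Learning, local interaction, and coordination,
{\em Econometrica} {\bf 61} (1993) 1047--1071.

\bibitem{ellis2} G. Ellison, Basins of attraction, long-run stochastic stability, and the speed of
step-by-step evolution, {\em Rev. Econ. Stud.} {\bf 67} (2000) 17--45.

\bibitem{peski} M. P\c{e}ski, Generalized risk-dominance and asymmetric dynamics,
{\em J. Econ. Theory} {\bf 145} (2010) 216--248.

\bibitem{lsv} I. H. Lee, A. Szeidl, and A. Valentinyi, Contagion and state dependent mutations,
{\em Advances in Theoretical Economics} {\bf 3} (2003), Article 2.

\bibitem{mie} J. Mi\c{e}kisz, Stochastic stability in spatial games,
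{\em J. Stat. Phys.} {\bf 117} (2004) 99--110; arXiv:cond-mat/0409647.

\bibitem{mie3} J. Mi\c{e}kisz, Stochastic stability in spatial three-player games,
{\em Physica A} {\bf 343} (2004) 175--184; arXiv:cond-mat/0409649.

\bibitem{toom} A. L. Toom, Stable and attractive trajectories in multicomponent systems, in
{\em Multicomponent Random Systems}, Marcel Dekker, 1980, 549--575.

\bibitem{bg} C. H. Bennett and G. Grinstein, Role of irreversibility in stabilizing complex and
nonergodic behavior in locally interacting discrete systems,
{\em Phys. Rev. Lett.} {\bf 55} (1985) 657--660.

\bibitem{lake} E. Lake and S. Ro, Squeezing codes: robust fluctuation-stabilized memories,
arXiv:2509.20730.

\bibitem{fw} M. I. Freidlin and A. D. Wentzell, {\em Random Perturbations of Dynamical Systems},
Springer, 1984.

\bibitem{trouve} A. Trouv\'e, Cycle decompositions and simulated annealing,
{\em SIAM J. Control Optim.} {\bf 34} (1996) 966--986.

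\bibitem{catoni} O. Catoni, Simulated annealing algorithms and Markov chains with rare transitions,
in {\em S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999, 69--119.

\bibitem{cns} E. N. M. Cirillo, F. R. Nardi, and J. Sohier, Metastability for general dynamics with
rare transitions: escape time and critical configurations,
{\em J. Stat. Phys.} {\bf 161} (2015) 365--403; arXiv:1412.7923.

\bibitem{ns} E. J. Neves and R. H. Schonmann, Critical droplets and metastability for a Glauber
dynamics at very low temperatures, {\em Commun. Math. Phys.} {\bf 137} (1991) 209--230.

\bibitem{al} M. Aizenman and J. L. Lebowitz, Metastability effects in bootstrap percolation,
{\em J. Phys. A} {\bf 21} (1988) 3801--3813.

\end{thebibliography}

\end{document}
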